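# Short proofs of strong margin adaptivity in model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arlot and Bartlett showed that penalized empirical minimization over nested models adapts to margin conditions that vary with the model, and that no selection rule can do so for all non-nested models. We give short proofs of both theorems. The oracle inequality follows from comparing the selected model with one competitor, using only the competitor's margin function. This requires neither convexity nor monotonicity of the margin functions, and it gives a smaller remainder. For local Rademacher penalties, a direct treatment of overfitting removes two lemmas and improves the leading constant. The lower bound follows from one application of the Cauchy–Schwarz inequality.

*Keywords:* empirical minimization; local Rademacher complexity; margin condition; model selection; oracle inequalities

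## 1. Introduction

This paper concerns the choice of a model from data in statistical learning. Each model in a given family supplies an empirical risk minimizer, and the aim is to select one whose risk is nearly the smallest. Binary classification is the guiding example, but the upper bounds hold for any loss with values in $[0,1]$.

### 1.1. Margin condition

Rates faster than $n^{-1/2}$ become possible when a small excess risk forces a small variance of the excess loss. Assumptions of this kind are called margin conditions, following Mammen and Tsybakov [8]. A *local* margin condition imposes this relation within a single model. It can be much more favorable in a small model than in a large one.

### 1.2. Adaptive model selection

Arlot and Bartlett [1] call a procedure *strongly margin adaptive* if it competes with each model at the rate permitted by that model's own margin condition, without knowing these conditions. The obstacle is that the selected model may have a poor margin. Its empirical risk can then fluctuate by much more than the excess risk of the best model.

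### 1.3. Related results

Localized complexities and penalties were developed in [3, 5, 7]. Koltchinskii [5] allows model-dependent margin conditions, provided that they are known or that some model contains the target. For nested models, Bartlett [2] bounds the risk by the approximation error plus a constant multiple of the penalty, with penalties given by tight bounds on the estimation error. Lecué [6] proves lower bounds for selection rules under a global margin condition.

The results reproved here are those of [1]: an oracle inequality for nested models (Theorem 1), its application to local Rademacher complexities (Corollary 1), and a lower bound for non-nested models (Theorem 2). We know of no later simplification of their proofs.

### 1.4. Our results

We prove all three statements at full strength, keeping their numbering. The only outside result needed for Theorem 1 is Bernstein's inequality, and Theorem 2 needs none. Both upper bounds come out slightly stronger. In particular, the leading constant in Corollary 1 can be made arbitrarily close to one without changing the penalty, which answers the question in Remark 2 of [1].

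Section 2 fixes the notation. Sections 3 and 4 state the upper and lower bounds. Section 5 explains what is borrowed from earlier arguments and what has been removed. The proofs are in Section 6.

## 2. The empirical minimization framework

Let $\xi_1,\dots,\xi_n$ be independent with law $P$, and let $P_n$ be their empirical measure. Let $\mathcal F$ be a class of measurable functions with values in $[0,1]$, and let $f^\star$ minimize $Pf$ over $\mathcal F$.

Consider a countable family of models $\mathcal F_m\subset\mathcal F$, $m\in\mathcal M$. It is *nested* if any two models are comparable under inclusion. Let $f_m$ and $\hat f_m$ minimize $Pf$ and $P_nf$, respectively, over $\mathcal F_m$. A penalty, which may depend on the data, selects
$$
\hat m\in\arg\min_{m\in\mathcal M}\{P_n\hat f_m+\operatorname{pen}(m)\}.\tag{1}
$$
As in [1], these minimizers are assumed to exist. We also adopt the usual convention that suprema of empirical processes can be computed over countable subclasses.

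The local margin conditions read
$$
\forall m\in\mathcal M,\ \forall f\in\mathcal F_m,\qquad P(f-f^\star)\ge\varphi_m\Big(\sqrt{\operatorname{var}_P(f-f^\star)}\Big).\tag{2}
$$
Here $\varphi_m:[0,\infty)\to[0,\infty)$ is any function with $\varphi_m(0)=0$. Its conjugate $\varphi_m^\star(x)=\sup_{y\ge0}\{xy-\varphi_m(y)\}$ takes values in $[0,\infty]$.

Given numbers $t_m>0$ and $\varepsilon\in(0,1)$, put
$$
b_m=P(f_m-f^\star),\qquad s_m=\sqrt{2t_m/n},\qquad v(m)=s_m\sqrt{\operatorname{var}_P(f_m-f^\star)},
$$
$$
r_m(\varepsilon)=\min\{\varepsilon\,\varphi_m^\star(s_m/\varepsilon),\ s_m\}.
$$
All four quantities are non-negative.

## 3. Margin adaptivity for nested models

### 3.1. General result

**Theorem 1.** *Suppose that the models are nested, that (2) holds, and that $t_j\le t_m$ whenever $\mathcal F_j\subset\mathcal F_m$. Let $c,\eta\in[0,1)$ and $C_1,C_2\ge0$. Assume that with probability at least $1-\eta$, for all $j,m\in\mathcal M$,*
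$$
(1-c)\operatorname{pen}(m)\ge(P-P_n)(\hat f_m-f_m)+\frac{t_m}{n},\tag{3}
$$
$$
\mathcal F_j\subset\mathcal F_m\ \Longrightarrow\ c\operatorname{pen}(m)\ge v(m)-C_1v(j)-C_2b_j.\tag{4}
$$
*Then with probability at least $1-\eta-2\sum_m e^{-t_m}$, for all $\varepsilon\in(0,1)$,*
$$
P(\hat f_{\hat m}-f^\star)\le\frac1{1-\varepsilon}\inf_{m\in\mathcal M}\Big\{(1+\varepsilon+C_2+\varepsilon C_1)b_m+\operatorname{pen}(m)+(1+\max\{1,C_1\})\,r_m(\varepsilon)+\frac{t_m}{3n}\Big\}.\tag{5}
$$

The proof is in Section 6.1.

**Remark 1.** Theorem 1 of [1] is this statement for convex non-decreasing $\varphi_m$, with the larger quantity $\min\{\varphi_m^\star(s_m/\varepsilon),s_m\}$ in place of $r_m(\varepsilon)$. For example, if $\varphi_m(x)=h_mx^2$, then $r_m(\varepsilon)\le t_m/(2\varepsilon h_mn)$.

### 3.2. Local Rademacher complexities

We use the complexities of [5], normalized as in [1]. Fix $\overline K\ge3$, $q>1$ and $t\in(0,n]$, and take $t_m=t$ for all $m$. For $\sigma>0$, let
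$$
\mathcal F_m(\sigma)=\{f\in\mathcal F_m: P(f-f_m)\le\sigma\},
$$
and let $D_m(\sigma)$ be the $L^2(P)$ diameter of this set. Define
$$
W_m(\sigma)=\sup_{f,g\in\mathcal F_m(\sigma)}(P_n-P)(f-g),\qquad
U_m(\sigma)=\overline K\Big(\mathbb EW_m(\sigma)+D_m(\sigma)\sqrt{\frac tn}+\frac tn\Big),
$$
$$
\bar\delta_m=\inf\{\delta>0:\ U_m(\sigma)\le\sigma/(2q)\text{ for all }\sigma\ge\delta\}.\tag{6}
$$

**Corollary 1.** *Suppose that the models are nested and that (2) holds. Assume that with probability at least $1-\eta$, $\operatorname{pen}(m)\ge3\bar\delta_m$ for all $m$. Then with probability at least $1-\eta-[2+\log_q(n/t)]\operatorname{Card}(\mathcal M)e^{-t}$, for all $\varepsilon\in(0,1)$,*
$$
P(\hat f_{\hat m}-f^\star)\le\frac1{1-\varepsilon}\inf_{m\in\mathcal M}\Big\{(1+\varepsilon)b_m+\operatorname{pen}(m)+2r_m(\varepsilon)+\frac t{3n}\Big\}.\tag{7}
$$

The proof is also in Section 6.1.

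**Remark 2.** Taking $\eta=L\log_q(n/t)\operatorname{Card}(\mathcal M)e^{-t}$ recovers Corollary 1 of [1]. That result assumes $\operatorname{pen}(m)\ge\frac72\bar\delta_m$. Inside the infimum, it has the coefficients $1+2/(\overline Kq)+\varepsilon(1+\sqrt2)$ and $1+\sqrt2$ where (7) has $1+\varepsilon$ and $2$.

**Remark 3.** One passes to a fully data-dependent penalty exactly as in [1]. Let $\hat D_m(\sigma)$ be the $L^2(P_n)$ diameter of $\{f\in\mathcal F_m:P_n(f-\hat f_m)\le\sigma\}$. Let $\hat\phi_m(\sigma)$ be the supremum of $n^{-1}\sum_i\zeta_i(f-g)(\xi_i)$ over $f,g$ in this set, where the $\zeta_i$ are independent uniform signs. Define $\hat\delta_m$ by (6), with $U_m(\sigma)$ replaced by
$$
\hat K\big(\hat\phi_m(\hat c\sigma)+\hat D_m(\hat c\sigma)\sqrt{t/n}+t/n\big).
$$
Koltchinskii's Theorem 3 in [5], in the form quoted in [1], gives $\mathbb P(\hat\delta_m<\bar\delta_m)\le5\log_q(n/t)e^{-t}$ once $\hat K$ and $\hat c$ exceed constants depending only on $\overline K$ and $q$. Hence (7) applies to $\operatorname{pen}(m)=\frac72\hat\delta_m$, with $L=5$ in Remark 2. This comparison is used nowhere else.

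## 4. Lower bound for non-nested models

Consider binary classification on a space $\mathcal X$ with at least two points and measurable singletons. Let $\mathcal F$ consist of the 0–1 losses of all measurable classifiers. The two models are the singletons $\{f_0\}$ and $\{f_1\}$, where $f_m(x,y)=\mathbf 1_{y\ne m}$. Put
$$
h_m=\frac{P(f_m-f^\star)}{\operatorname{var}_P(f_m-f^\star)},\qquad
\Delta(P)=\min_{m\in\{0,1\}}\Big\{P(f_m-f^\star)+\sqrt{\frac{2\ln n}{n}\operatorname{var}_P(f_m-f^\star)}+\frac{\ln n}{nh_m}\Big\}.
$$
Strong margin adaptivity would give an excess risk of order at most $\Delta(P)$.

**Theorem 2.** *For every $n\ge2$ and every selection rule $\hat m$ with values in $\{0,1\}$, possibly randomized, there is a distribution $P$ such that*
$$
\mathbb P\Big(P(f_{\hat m}-f^\star)\ge\frac{\sqrt n}{6\ln n}\Delta(P)\Big)\ge\frac18
\qquad\text{and}\qquad
\mathbb E\big[P(f_{\hat m}-f^\star)\big]\ge\frac{\sqrt n}{48\ln n}\Delta(P).
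$$

This is Theorem 2 of [1], including its extension to randomized rules, with explicit values for its absolute constants. The proof is in Section 6.2.

## 5. Discussion

### 5.1. The upper bounds

In [1], Theorem 1 is deduced from an oracle inequality for arbitrary families, whose remainder is a supremum over all models. To bound that remainder, the margin functions are inverted, rescaled by convexity, and ordered along the family, together with their conjugates.

We keep two ingredients of that proof: Bernstein's inequality, and the distinction between smaller and larger models. The intermediate theorem and the three operations on margin functions are not needed. If $\mathcal F_j\subset\mathcal F_m$, then $f_j$ satisfies the margin condition of $\mathcal F_m$, and the definition of $\varphi_m^\star$ immediately bounds $v(j)$; see (11). The scaling of Young's inequality used there is standard (see, e.g., [10]), and Section 5.1 of [1] uses it for quadratic margins.

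For Corollary 1, [1] verifies (4) through two lemmas that bound $\bar\delta_m$ from below. We bypass (4). Suppose that the selected model contains the competitor $f_m$. Either the selected function already beats $f_m$, or $f_m$ lies in every localization set that contains the selected function. In the second case the penalty covers their empirical fluctuation. The idea of comparing inside the larger model is due to Bartlett [2], and the iteration in Lemma 1 is the localization argument described in [5].

### 5.2. The lower bound

The two-point construction is that of [1], with different parameters. The analysis in [1] conditions on the design, averages the rule over permutations, and bounds individual binomial probabilities uniformly by Stirling's formula.

Instead, we run the rule on pure noise, find an answer that it gives at least half the time, and perturb the distribution so that this answer is wrong. The change of measure is the classical chi-square argument for testing lower bounds (see [11], Chapter 2). Our parameters also cover $n=2$, where the two distributions chosen in [1] have disjoint supports.

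## 6. Proofs

### 6.1. Oracle inequalities

We use Bernstein's inequality in the following form (see [9], Chapter 2, or [4] with a single function). If $g$ is bounded and $g-Pg\le\beta$, then with probability at least $1-e^{-t}$,
$$
(P_n-P)g\le\sqrt{\frac{2t}n\operatorname{var}_P(g)}+\frac{\beta t}{3n}.\tag{8}
$$

Write $k=\hat m$ and $E=P(\hat f_k-f^\star)$, so that $0\le b_k\le E$. For every $m$, (1) gives $P_n\hat f_k+\operatorname{pen}(k)\le P_nf_m+\operatorname{pen}(m)$. Equivalently,
$$
E\le b_m+\operatorname{pen}(m)+(P-P_n)(\hat f_k-f_m)-\operatorname{pen}(k).\tag{9}
$$

**Proof of Theorem 1.** For each $j$, apply (8) at level $t_j$ to $f_j-f^\star$ with $\beta=1$ (its mean is non-negative), and to $f^\star-f_j$ with $\beta=2$. These bounds, (3) and (4) hold together with the stated probability. On that event, fix $m$ and $\varepsilon$.

Split $\hat f_k-f_m=(\hat f_k-f_k)+(f_k-f^\star)+(f^\star-f_m)$. Applying $P-P_n$ to the three terms gives at most
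$$
(1-c)\operatorname{pen}(k)-\frac{t_k}n,\qquad v(k)+\frac{2t_k}{3n},\qquad v(m)+\frac{t_m}{3n},
$$
respectively. So (9) yields
$$
E\le b_m+\operatorname{pen}(m)+\frac{t_m}{3n}+v(m)+\big[v(k)-c\operatorname{pen}(k)\big].\tag{10}
$$

Next,
$$
\mathcal F_j\subset\mathcal F_m\ \Longrightarrow\ v(j)\le\varepsilon b_j+r_m(\varepsilon).\tag{11}
$$
Indeed, let $y=\sqrt{\operatorname{var}_P(f_j-f^\star)}\le1$. Then $v(j)\le s_my\le s_m$. Also $s_my\le\varepsilon\varphi_m(y)+\varepsilon\varphi_m^\star(s_m/\varepsilon)$ by the definition of $\varphi_m^\star$, and $\varphi_m(y)\le b_j$ because $f_j\in\mathcal F_m$.

Apply (11) to the smaller of the models $k$ and $m$, after using (4) if the smaller one is $m$:
$$
v(k)-c\operatorname{pen}(k)\le
\begin{cases}
\varepsilon E+r_m(\varepsilon)&\text{if }\mathcal F_k\subset\mathcal F_m,\\[2pt]
(C_2+\varepsilon C_1)b_m+C_1r_m(\varepsilon)&\text{if }\mathcal F_m\subset\mathcal F_k.
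\end{cases}\tag{12}
$$
The first case uses $\operatorname{pen}(k)\ge0$, which follows from (3) since $P(\hat f_k-f_k)\ge0\ge P_n(\hat f_k-f_k)$.

Substituting (12) and $v(m)\le\varepsilon b_m+r_m(\varepsilon)$ into (10) gives (5). $\square$

**Proof of Corollary 1.** Work on the event where, for all models, the penalty bound, the two Bernstein bounds and the conclusion of Lemma 1 below hold. It has the stated probability. Taking $g=f_m$ in the lemma gives (3) with $c=0$. Now fix $m$.

If $\mathcal F_k\subset\mathcal F_m$, then (10), (11) and the first case of (12) give the bound in (7) for this $m$. None of these used (4).

If $\mathcal F_m\subset\mathcal F_k$, we have the stronger bound $E\le b_m+\operatorname{pen}(m)$. This is clear if $E\le b_m$. Otherwise $Pf_m\le P\hat f_k$, so Lemma 1 for the model $k$, with $g=f_m$, gives $(P-P_n)(\hat f_k-f_m)\le\operatorname{pen}(k)$. Then (9) gives the bound. $\square$

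**Lemma 1.** *In the setting of Section 3.2, fix $m$. With probability at least $1-\log_q(n/t)e^{-t}$, every $g\in\mathcal F_m$ with $Pg\le P\hat f_m$ satisfies*
$$
(P-P_n)(\hat f_m-g)+t/n\le3\bar\delta_m .
$$

**Proof.** We use Bousquet's inequality [4]. Let $Z=\sup_h(P_n-P)h$, over a countable uniformly bounded class with $h-Ph\le\beta$ and $\operatorname{var}_P(h)\le D^2$. Then with probability at least $1-e^{-t}$,
$$
Z\le\mathbb EZ+\sqrt{\frac{2t}n\big(D^2+2\beta\,\mathbb EZ\big)}+\frac{\beta t}{3n}.
$$
For $\beta=2$ the right-hand side is at most $2\mathbb EZ+D\sqrt{2t/n}+8t/(3n)$. Since $\overline K\ge3$, it follows that $\mathbb P(W_m(\sigma)>U_m(\sigma))\le e^{-t}$ for each $\sigma$.

Let $N$ be the number of integers $i\ge0$ with $q^{-i}>\bar\delta_m$. As $U_m\ge t/n$, (6) gives $\bar\delta_m\ge qt/n$, so $N\le\log_q(n/t)$. By (6) and a union bound, with the stated probability,
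$$
W_m(q^{-i})\le q^{-i-1}\qquad\text{for all }0\le i<N.
$$

Now $P(\hat f_m-f_m)\le(P-P_n)(\hat f_m-f_m)$. Thus for $i<N$, $\hat f_m\in\mathcal F_m(q^{-i})$ implies $\hat f_m\in\mathcal F_m(q^{-i-1})$. If $N\ge1$, induction from $\mathcal F_m(1)=\mathcal F_m$ places $\hat f_m$, and hence $g$, in $\mathcal F_m(q^{1-N})$. Therefore $(P-P_n)(\hat f_m-g)\le q^{-N}\le\bar\delta_m$. If $N=0$, the same quantity is at most $2\le2\bar\delta_m$. Adding $t/n\le\bar\delta_m$ finishes the proof. $\square$

### 6.2. Lower bound (proof of Theorem 2)

Fix distinct points $u,w\in\mathcal X$, and let $Q$ be uniform on $\{(w,0),(w,1)\}$. Choose $j\in\{0,1\}$ so that the rule outputs $1-j$ with probability at least $1/2$ under $Q^n$. Put $\alpha=1/(4n)$ and define
$$
P\{(u,1-j)\}=\alpha,\qquad
P\{(w,j)\}=(1-\alpha)\frac{1+\sqrt\alpha}2,\qquad
P\{(w,1-j)\}=(1-\alpha)\frac{1-\sqrt\alpha}2.
$$
Then $\sum_yQ\{(w,y)\}^2/P\{(w,y)\}=(1-\alpha)^{-2}$.

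Let $\psi(z)\in[0,1]$ be the probability that the rule outputs $1-j$ on the sample $z$. By the Cauchy–Schwarz inequality, with sums over the support of $Q^n$,
$$
\frac14\le\Big(\sum_z\psi(z)Q^n(z)\Big)^2
\le\Big(\sum_z\psi(z)^2P^n(z)\Big)\Big(\sum_z\frac{Q^n(z)^2}{P^n(z)}\Big)
\le\frac{\mathbb P(\hat m=1-j)}{(1-\alpha)^{2n}}.
$$
Since $(1-\alpha)^{2n}\ge1-2n\alpha=1/2$, we get $\mathbb P(\hat m=1-j)\ge1/8$ when the sample is drawn from $P$.

The Bayes classifier for $P$ predicts $j$ at $w$ and $1-j$ at $u$. So $f_j-f^\star=\mathbf 1_{x=u}$ almost surely, with mean $\alpha$ and variance $\alpha(1-\alpha)$. In particular $h_j\ge1$. Using $\ln n\ge1/2$,
$$
\Delta(P)\le\frac1n\Big(\frac14+\sqrt{\frac{\ln n}2}+\ln n\Big)\le\frac{5\ln n}{2n}.
$$
On the other hand,
$$
P(f_{1-j}-f^\star)=(1-\alpha)\sqrt\alpha\ge\frac7{16\sqrt n}\ge\frac{\sqrt n}{6\ln n}\Delta(P).
$$
This proves the bound in probability. The bound in expectation follows because the excess risk is non-negative. $\square$
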